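# A Short Proof of the Risk Bounds for Fréchet Mondrian Forests

Claude

*Autonomous unpublished manuscript*

***Abstract*—Qiu, Yao and Yu gave finite-sample risk bounds for Mondrian forests with responses in a metric space, including the faster rate that an ensemble attains under higher-order smoothness. We give a short, self-contained proof of these bounds. The stochastic error is measured by a penalized supremum that is convex in the empirical measure, so it reduces to the error of an i.i.d. sample in one leaf. Large errors are handled by the triangle inequality, and the gain from the ensemble follows from the mean position of the center of a leaf. The proof needs no curvature condition, uses only second moments, and gives the same or better dependence on every parameter.**

***Index Terms*—Fréchet regression, Mondrian forest, metric space, offset empirical process, non-asymptotic analysis.**

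## I. Introduction

Fréchet regression [1] estimates the conditional Fréchet mean of a response that takes values in a metric space. Schötz [2] proved finite-sample bounds for local polynomial versions of the method, and Qiu, Yu and Zhu [3] proposed taking the local weights from a random forest. For real responses, Mourtada, Gaïffas and Scornet [4] showed that Mondrian forests attain minimax rates and can exploit smoothness that a single tree cannot. Qiu, Yao and Yu [5] joined these lines of work. Their main result, Theorem 3, bounds the risk of a Fréchet Mondrian forest under smoothness of order $s\in(1,2]$. Their Theorem 2 covers orders up to one.

The proof in [5] follows [2]. It conditions on the design and applies an imported chaining inequality for moments of order $\kappa>2$ to a weighted sum of non-identically distributed processes. It then derives a tail bound with two regimes by peeling, and integrates that bound. The randomness of the design needs a second variance calculation. For the bias, it imports estimates of the averaged forest kernel from the proof of Theorem 3 of [4]. The expected number of leaves, obtained in [4] by a recursive coupling, is also imported.

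Other routes exist under additional geometric hypotheses. Schötz [6] and Im and Kurisu [7] obtain entropy-free bounds for weighted Fréchet means, using a quadruple inequality and a variance inequality for empirical measures. Neither is assumed in [5], and the first can fail in that setting (Example 1). These results therefore do not give the theorem in full.

We prove both theorems of [5] from three observations.

(1) *One leaf suffices.* Jensen's inequality is unavailable for Fréchet means, but it does apply to a supremum with a quadratic penalty. This removes the forest weights, the tail bound and the second variance calculation.

(2) *Large errors need no entropy.* The estimator can be far from its target only if a leaf is empty or a scalar sample mean is far from its expectation. The variance of that mean settles this case and leaves a bounded problem. This removes the second regime and the higher moments.

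(3) *The centroid of a box is its center.* The first-order bias is thus determined by the mean of a truncated exponential variable. This replaces the kernel estimates.

Several ingredients are borrowed. Localization by a quadratic penalty is the offset method of Liang, Rakhlin and Sridharan [8]. We bound the penalized supremum by symmetrization and Talagrand's chaining [9] over dyadic radii, written out as one sum. The comparison of conditional laws through their densities comes from [2]. The coercivity estimate behind (2) is familiar from consistency proofs for Fréchet means, and the decomposition of the forest bias goes back to Arlot and Genuer [10]. The law of a Mondrian leaf is Proposition 1 of [4]. Its agreement with the law of a Poisson hyperplane cell is known in stochastic geometry [11] and was applied to forests by O'Reilly and Tran [12]. They cancel the first-order bias by stationarity, and (3) is a version of this cancellation that retains the boundary term. None of these results is used without proof.

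Section II defines the estimator. Sections III and IV state the bounds, Section V discusses them, and the Appendices contain the proofs.

Notation: $c$ is an absolute constant that may differ between occurrences. We write $Pg=\int g\,\mathrm dP$ and $u_+=\max(u,0)$. The Euclidean norm is $\|\cdot\|_2$, the norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $x_{(q)}$ is the $q$-th coordinate of $x$.

## II. Setting and Method

### A. Fréchet regression

Let $(\Omega,d)$ be a metric space, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $[0,1]^p\times\Omega$. Write $\nu_X$ for the law of $X$ and $P_x$ for the law of $Y$ given $X=x$. The target is
$$m_\oplus(x)=\operatorname*{argmin}_{\omega\in\Omega}F_x(\omega),\qquad F_x(\omega)=\int d^2(y,\omega)\,P_x(\mathrm dy).$$

### B. Fréchet Mondrian forest

A Mondrian partition with lifetime $\lambda>0$ starts from the box $[0,1]^p$ at time zero. Each box waits an exponential time whose rate is the sum of its side lengths. It is then cut at a uniform position along a side chosen with probability proportional to length. The two parts evolve independently, and the boxes present at time $\lambda$ are the leaves.

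Take $M\ge1$ such partitions, independent of each other and of the data. For fixed $x$, let $L_j=L_j(x)$ be the leaf containing $x$ in the $j$-th partition, and let $N_j$ be the number of $X_i$ in it. Put
$$Q_j=\frac1{N_j}\sum_{i:X_i\in L_j}\delta_{Y_i},\qquad Q=\frac1M\sum_{j=1}^MQ_j,$$
with $Q_j=0$ if $N_j=0$. The estimator of [5] is
$$\hat m_{\oplus,M}(x)\in\operatorname*{argmin}_{\omega\in\Omega}\int d^2(y,\omega)\,Q(\mathrm dy).$$
As there, a measurable minimizer is taken as given. It is arbitrary when $Q=0$.

## III. Convergence Analysis

### A. Assumptions

**Definition 1.** *A sequence $(\mathcal A_k)_{k\ge0}$ of successively finer partitions of $\mathcal B$ is admissible if $\mathcal A_0=\{\mathcal B\}$ and $\#\mathcal A_k\le2^{2^k}$. With $A_k(\omega)$ the cell of $\mathcal A_k$ containing $\omega$, set*
$$\gamma_2(\mathcal B)=\inf_{(\mathcal A_k)\text{ admissible}}\ \sup_{\omega\in\mathcal B}\ \sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(\omega).$$

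We keep the assumptions and labels of [5]. The constants in (B1)–(B5) lie in $[1,\infty)$, and each condition holds for all $x,x'\in[0,1]^p$.

**(B1)** $m_\oplus(x)$ exists, and $d^2(\omega,m_\oplus(x))\le C_{\mathsf{Vlo}}\{F_x(\omega)-F_x(m_\oplus(x))\}$ for all $\omega\in\Omega$.

**(B2)** For some $\alpha\in[1,2)$, every $\mathcal B\subset\Omega$ satisfies $\gamma_2(\mathcal B)\le C_{\mathsf{Ent}}\max\{\operatorname{diam}\mathcal B,(\operatorname{diam}\mathcal B)^\alpha\}$.

**(B3)** For some $\kappa>2/(2-\alpha)$, $\int d^\kappa(y,m_\oplus(x))P_x(\mathrm dy)\le C_{\mathsf{Mom}}^\kappa$.

**(B4)** Each $P_x$ has a density $\rho_x$ with respect to a common probability measure $\mu$. For $\mu$-almost every $y$,
$$|\rho_x(y)-\rho_{x'}(y)|\le\Lambda(y)\|x-x'\|_2^\beta,$$
where $\beta\in(0,1]$ and $\|\Lambda\|_\mu\le C_{\mathsf{SmD}}$.

**(B5)** Let $H(\omega,\omega')=\|d(\cdot,\omega)+d(\cdot,\omega')\|_\mu$, and let $\mathcal G$ be the $\sigma$-field generated by $X_1,\dots,X_n$ and the partitions. Then
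$$\mathbb E\{H(\hat m_{\oplus,M}(x),m_\oplus(x))^\kappa\mid\mathcal G\}\le C_{\mathsf{Bom}}^\kappa.$$

In [5], (B4) contains three more bounds, with constants $C_{\mathsf{Len}},C_{\mathsf{Int}},C_{\mathsf{CdI}}\ge1$. We do not need them. We use (B3) and (B5) only with $\kappa$ replaced by $2$, which is weaker.

### B. Convergence rate

For a box $L$, let $P_L$ be the law of $Y$ given $X\in L$. Its density is $\rho_L=\mathbb E(\rho_X\mid X\in L)$. If $\nu_X(L)=0$, take $P_L=P_x$. Define
$$v_n(x)=\mathbb E\frac1{n\,\nu_X(L_1(x))},\qquad b(x)=\Big\|\frac1M\sum_{j=1}^M\rho_{L_j}-\rho_x\Big\|_\mu,$$
$$C_{\mathrm{var}}=(C_{\mathsf{Vlo}}C_{\mathsf{Ent}})^2(C_{\mathsf{Mom}}+C_{\mathsf{Bom}})^{2\alpha},\qquad C_{\mathrm{bias}}=(C_{\mathsf{Vlo}}C_{\mathsf{Bom}}C_{\mathsf{SmD}})^2.$$
The geometry of $\Omega$ enters only through the following statement.

**Proposition 1.** *Under (B1)–(B5), for every $x\in[0,1]^p$,*
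$$\mathbb E\,d^2(\hat m_{\oplus,M}(x),m_\oplus(x))\le c\,C_{\mathrm{var}}\,v_n(x)+4C_{\mathsf{Vlo}}^2C_{\mathsf{Bom}}^2\,\mathbb E\,b(x)^2.$$

Bounding $b(x)$ through the diameter of a leaf gives Theorem 2 of [5].

**Theorem 1.** *Under (B1)–(B5), for all $M\ge1$, $\lambda>0$ and $x\in[0,1]^p$,*
$$\mathbb E\,d^2(\hat m_{\oplus,M}(x),m_\oplus(x))\le c\,C_{\mathrm{var}}\,v_n(x)+4C_{\mathrm{bias}}\Big(\frac{6p}{\lambda^2}\Big)^\beta.$$
*The integrated risk $\mathbb E\,d^2(\hat m_{\oplus,M}(X),m_\oplus(X))$ obeys the same bound with $(1+\lambda)^p/n$ in place of $v_n(x)$. For $\lambda\asymp n^{1/(p+2\beta)}$, it is $O(n^{-2\beta/(p+2\beta)})$.*

## IV. Faster Convergence under Higher-Order Smoothness

The number of trees matters once the conditional density is differentiable in $x$.

**(B4′)** In addition to (B4), for $\mu$-almost every $y$ and all $x,x'$, the gradient in $x$ satisfies
$$\|\nabla\rho_x(y)\|_2\le\Lambda(y),\qquad\|\nabla\rho_x(y)-\nabla\rho_{x'}(y)\|_2\le\Lambda(y)\|x-x'\|_2^\beta.$$
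Moreover, $\nu_X$ has a positive, $C_f$-Lipschitz Lebesgue density $f$ on $[0,1]^p$.

Put $s=1+\beta$, $f_0=\min f$, $f_1=\max f$ and
$$\Delta=\frac p{\lambda^2M}+\Big(\frac{C_f}{f_0}\Big)^2\frac{p^2}{\lambda^4}+\frac{p^s}{\lambda^{2s}}.$$
The next result contains the main theorem of [5].

**Theorem 2.** *Under (B1)–(B3), (B4′) and (B5), for all $M\ge1$, $\lambda>0$ and $x\in[0,1]^p$,*
$$\mathbb E\,d^2(\hat m_{\oplus,M}(x),m_\oplus(x))\le c\,C_{\mathrm{var}}\,v_n(x)+c\,C_{\mathrm{bias}}\Big\{\Delta+\frac1{\lambda^2}\sum_{q=1}^pe^{-2\lambda[x_{(q)}\wedge(1-x_{(q)})]}\Big\}.\tag{1}$$
*For $\varepsilon\in[0,1/2)$ and $B_\varepsilon=[\varepsilon,1-\varepsilon]^p$,*
$$\begin{aligned}&\mathbb E\{d^2(\hat m_{\oplus,M}(X),m_\oplus(X))\mid X\in B_\varepsilon\}\\&\quad\le\frac{c\,C_{\mathrm{var}}}{f_0(1-2\varepsilon)^p}\frac{(1+\lambda)^p}n+c\,C_{\mathrm{bias}}\Big\{\Delta+\frac{f_1}{f_0(1-2\varepsilon)^p}\frac{p\,e^{-2\lambda\varepsilon}}{\lambda^3}\Big\}.\end{aligned}\tag{2}$$
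*If $\varepsilon>0$ or $2s\le3$, this is $O(n^{-2s/(p+2s)})$ for $\lambda\asymp n^{1/(p+2s)}$ and $M\gtrsim n^{2\beta/(p+2s)}$. If $\varepsilon=0$ and $2s>3$, it is $O(n^{-3/(p+3)})$ for $\lambda\asymp n^{1/(p+3)}$ and $M\gtrsim n^{1/(p+3)}$.*

**Remark 1.** These bounds imply those of [5] term by term. Let $\theta=2/(2-\alpha)$. Since $2\le2\alpha\le\theta$ and the constants are at least one,
$$C_{\mathrm{var}}\le16\,(C_{\mathsf{Vlo}}C_{\mathsf{Bom}}C_{\mathsf{CdI}}C_{\mathsf{Mom}}C_{\mathsf{Ent}})^\theta,$$
$$C_{\mathrm{bias}}\le(C_{\mathsf{Vlo}}C_{\mathsf{Bom}})^\theta\min\{C_{\mathsf{SmD}}^\theta,\ C_{\mathsf{SmD}}^2C_{\mathsf{CdI}}^{\theta-2}\}.$$
The right sides contain the prefactors of [5]. The remaining terms there have equal or higher powers of $p$, extra factors $f_1/f_0\ge1$, and $\lambda$ instead of $2\lambda$ in the exponentials.

Our proof also covers spaces in which one step of the original argument is unavailable. Appendix B of [5] uses (B3) to bound the moments of $\mathfrak a(Y_i,Y_i')$, where $Y_i'$ is a conditionally independent copy of $Y_i$ and
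$$\mathfrak a(y,y')=\sup_{\omega\ne\omega'}\frac{d^2(y,\omega)-d^2(y,\omega')-d^2(y',\omega)+d^2(y',\omega')}{d(\omega,\omega')}.$$
This quantity is controlled in bounded spaces and in Hadamard spaces. Under (B1)–(B5) alone, it may be infinite.

**Example 1.** *Give $\mathbb R^2$ the $\ell_1$ metric. Let $X$ be uniform, and let $Y$ be independent of $X$ and uniform on the two points $y=(0,0)$ and $y'=(1,0)$. Then $F_x(u,v)\ge\frac14+(u-\frac12)^2+v^2$, with equality at $m_\oplus=(\frac12,0)$. So (B1) holds with $C_{\mathsf{Vlo}}=2$. As in any normed plane, (B2) holds with $\alpha=1$. If the estimator returns $y$ when $Q=0$, it always lies on the segment $[y,y']$, and the other assumptions hold with $\mu=P_x$. Yet $\omega=(1,t)$ and $\omega'=(0,t)$ give $\mathfrak a(y,y')\ge4t+2$ for every $t>0$.*

## V. Discussion

Averaging objectives rather than predictions keeps the forest linear in the leaf measures $Q_j$. Any convex measure of their sampling error then obeys Jensen's inequality, as the squared error does for a Euclidean forest. Chaining is still used, but only once, for an unweighted i.i.d. sample and a bounded index set.

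Proposition 1 uses only that the partitions are identically distributed and independent of the data. It therefore also applies to the tessellation forests of [12], for which it remains to bound $v_n$ and $b$. The consistency theorem and the single-tree lower bounds of [5] are separate results, which we have not revisited.

## Appendix A
## Proof of Proposition 1

We first treat a single i.i.d. sample.

**Lemma 1.** *Let $(T,d)$ be a metric space with a base point $o$, and write $|\omega|=d(\omega,o)$. Suppose that for some $K\ge1$ the balls $T_r=\{\omega\in T:|\omega|\le r\}$ satisfy $\gamma_2(T_r)\le Kr$ for all $r>0$. Let $P$ be a probability measure, and let $(g_\omega)_{\omega\in T}$ be measurable functions with $g_o=0$ and $|g_u-g_v|\le G\,d(u,v)$, where $G\in L^2(P)$. Let $\hat P_N$ be the empirical measure of $N$ independent draws from $P$, with $\hat P_0=0$. Then, for $\eta>0$ and $N\ge0$,*
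$$\mathbb E\sup_{\omega\in T}\big\{(P-\hat P_N)g_\omega-\eta|\omega|^2\big\}\le\frac{cK^2\,P(G^2)}{\eta\,(N+1)}.$$

*Proof.* Each $T_r$ is totally bounded and all processes below are continuous, so the suprema are measurable. For $N=0$, use $Pg_\omega\le|\omega|\,PG\le\eta|\omega|^2+P(G^2)/(4\eta)$. Now let $N\ge1$.

**Symmetrization.** Let $(Y_i')$ be an independent copy of the sample $(Y_i)$, and let $(\epsilon_i)$ be independent uniform signs. Put
$$Z(\omega)=\frac1N\sum_{i=1}^N\epsilon_i\{g_\omega(Y_i')-g_\omega(Y_i)\},\qquad\sigma^2=\frac1{N^2}\sum_{i=1}^N\{G(Y_i)+G(Y_i')\}^2.$$
By Jensen's inequality and the exchangeability of $Y_i$ and $Y_i'$, the expectation in the lemma is at most $\mathbb E\sup_\omega\{Z(\omega)-\eta|\omega|^2\}$. Since $\mathbb E\sigma^2\le4P(G^2)/N$, it suffices to fix both samples and prove
$$\mathbb E\sup_{\omega\in T}\{Z(\omega)-\eta|\omega|^2\}\le cK^2\sigma^2/\eta.\tag{3}$$
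This is trivial if $\sigma=0$. Otherwise, dividing $Z$ and $\eta$ by $\sigma$, we may assume $\sigma=1$. For $u\ne v$, the ratio $S=\{Z(u)-Z(v)\}/d(u,v)$ then has the form $\sum a_i\epsilon_i$ with $\sum a_i^2\le1$. Using $\cosh z\le e^{z^2/2}$, we get
$$\mathbb E(S-t)_+\le\mathbb E\,e^{t(S-t)}\le e^{-t^2/2}\qquad(t\ge1).\tag{4}$$

**Chaining.** Let $\delta=K/\eta$. For each integer $l\ge0$, choose an admissible sequence for $T_{2^l\delta}$ whose sums in Definition 1 are at most $2K2^l\delta$. Pick a point in every cell, taking $o$ at level zero. An *$(l,k)$-link* is a pair $(u,v)$ in which $u$ is the point of a cell at level $k+1$ and $v$ is the point of its parent. There are at most $2^{2^{k+1}}$ such links, each of length at most $2^{l+1}\delta$. Set $t_{lk}=2^{1+(l+k)/2}$ and
$$W=\sum_{l,k\ge0}\ \sum_{(l,k)\text{-links }(u,v)}\big\{Z(u)-Z(v)-t_{lk}\,d(u,v)\big\}_+.$$
Since $t_{lk}^2/2=2^{l+k+1}\ge2^{k+1}+2l$, inequality (4) gives
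$$\mathbb EW\le2\delta\sum_{l\ge0}(2/e^2)^l\sum_{k\ge0}(2/e)^{2^{k+1}}\le c\,\delta.$$
Given $\omega$, take the least $l\ge0$ with $|\omega|\le2^l\delta$. In the $l$-th sequence, the points of the cells $A_k(\omega)$ start at $o$ and converge to $\omega$. Summing the increments of $Z$ along them yields
$$Z(\omega)\le W+\sum_{k\ge0}t_{lk}\operatorname{diam}A_k(\omega)\le W+4\cdot2^{3l/2}K\delta.$$
If $l\ge1$, then $\eta|\omega|^2\ge4^{l-1}K\delta$. The sequence $4\cdot2^{3l/2}-4^{l-1}$ is bounded above, so $Z(\omega)-\eta|\omega|^2\le W+cK\delta$ for every $\omega$. Taking expectations proves (3). □

*Proof of Proposition 1.* We may assume $v_n(x)<\infty$, so that $\nu_X(L_j)>0$ almost surely. Write
$$o=m_\oplus(x),\quad|y|=d(y,o),\quad\hat m=\hat m_{\oplus,M}(x),\quad R=|\hat m|,\quad\hat H=H(\hat m,o).$$
Let $g_\omega(y)=d^2(y,\omega)-|y|^2$. By the definition of the estimator, $Qg_{\hat m}\le0$.

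Given $L_j$ and $N_j$, the measure $Q_j$ is the empirical measure of $N_j$ independent draws from $P_{L_j}$. Given $L_j$, the count $N_j$ is binomial with parameters $n$ and $\pi=\nu_X(L_j)$. Hence
$$\mathbb E\frac1{N_j+1}=\mathbb E\frac{1-(1-\pi)^{n+1}}{(n+1)\pi}\le v_n(x).\tag{5}$$

**Moments.** The triangle inequality gives $R\le\hat H$, so (B5) implies
$$\mathbb E(R^2\mid\mathcal G)\le\mathbb E(\hat H^2\mid\mathcal G)\le C_{\mathsf{Bom}}^2.\tag{6}$$
Since $H(\omega,\omega')\ge\|d(\cdot,\omega')\|_\mu$, (B5) also gives $\|d(\cdot,m_\oplus(z))\|_\mu\le C_{\mathsf{Bom}}$ for every $z$. Therefore $d(m_\oplus(z),o)\le2C_{\mathsf{Bom}}$. Put $a=C_{\mathsf{Mom}}+2C_{\mathsf{Bom}}$. By (B3), $P_z|y|^2\le a^2$ for every $z$, and so
$$P_{L_j}|y|^2\le a^2.\tag{7}$$

**Large errors.** From $d(y,\omega)\ge\big||\omega|-|y|\big|$ we get $g_\omega(y)\ge|\omega|(|\omega|-2|y|)$. Thus $Qg_{\hat m}\le0$ forces $Q(\Omega)R\le2Q|y|$. As $Q(\Omega)$ is the fraction of nonempty leaves, this says
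$$R\le\frac1M\sum_{j=1}^MR_j,\qquad R_j=\begin{cases}2Q_j|y|,&N_j\ge1,\\R,&N_j=0.\end{cases}$$
Given $L_j$ and $N_j\ge1$, (7) shows that $R_j$ has mean at most $2a$ and variance at most $4a^2/N_j\le8a^2/(N_j+1)$. On the event $\{N_j=0\}\in\mathcal G$, (6) gives $\mathbb E(R_j^2\mid\mathcal G)\le a^2$. By (5), it follows that $\mathbb E(R_j-2a)_+^2\le8a^2v_n(x)$. Convexity now gives
$$\mathbb E\,R^2\mathbb 1_{\{R>4a\}}\le4\,\mathbb E(R-2a)_+^2\le32a^2v_n(x).\tag{8}$$

**Small errors.** Let $T=\{\omega:|\omega|\le4a\}$ and $\eta=1/(2C_{\mathsf{Vlo}})$, and define
$$\Phi_j=\sup_{\omega\in T}\big\{(P_{L_j}-Q_j)g_\omega-\eta|\omega|^2\big\}\ge0.$$
Lemma 1 applies on $T$, conditionally on $L_j$ and $N_j$. Indeed, we may take $G(y)=2|y|+8a$, for which $P_{L_j}(G^2)\le100a^2$ by (7). Since $\operatorname{diam}T_r\le\min(2r,8a)$, (B2) allows $K=2C_{\mathsf{Ent}}(8a)^{\alpha-1}$. With (5), we obtain
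$$\mathbb E\,\Phi_j\le c\,C_{\mathsf{Vlo}}C_{\mathsf{Ent}}^2a^{2\alpha}v_n(x).\tag{9}$$

Let $\bar P=M^{-1}\sum_jP_{L_j}$ and $\bar\Phi=M^{-1}\sum_j\Phi_j$. Since $|g_{\hat m}(y)|\le R\{d(y,\hat m)+|y|\}$, the Cauchy–Schwarz inequality gives $(P_x-\bar P)g_{\hat m}\le R\hat H\,b(x)$. On $\{R\le4a\}$, (B1) and $Qg_{\hat m}\le0$ therefore yield
$$2\eta R^2\le P_xg_{\hat m}\le(\bar P-Q)g_{\hat m}+(P_x-\bar P)g_{\hat m}\le\bar\Phi+\eta R^2+R\hat H\,b(x).$$
The last term is at most $\eta R^2/2+\hat H^2b(x)^2/(2\eta)$. Rearranging,
$$R^2\mathbb 1_{\{R\le4a\}}\le4C_{\mathsf{Vlo}}\bar\Phi+4C_{\mathsf{Vlo}}^2\hat H^2b(x)^2.$$
Take expectations, using (9), (6) and the $\mathcal G$-measurability of $b(x)$. Adding (8) completes the proof. □

## Appendix B
## Proof of Theorem 1

We need three facts about the partition.

**Lemma 2.** *Let $D$ be the Euclidean diameter and $\xi$ the center of the leaf $L=L_1(x)$. Then*
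$$\mathbb ED^2\le\frac{6p}{\lambda^2},\qquad\mathbb E\,\xi_{(q)}-x_{(q)}=\frac{e^{-\lambda x_{(q)}}-e^{-\lambda(1-x_{(q)})}}{2\lambda},\qquad\int v_n\,\mathrm d\nu_X\le\frac{(1+\lambda)^p}n.$$

*Proof.* Take $p$ independent unit-rate Poisson processes on $[0,\lambda]\times[0,1]$. A point $(t,u)$ of the $q$-th process proposes the cut $\{z:z_{(q)}=u\}$ at time $t$. Start from the cube, apply each proposal that meets the current box, and keep the part containing $x$.

Given the past, the box is cut at a rate equal to the sum of its side lengths, on a side chosen proportionally to length, at a uniform position. This is exactly how the Mondrian box containing $x$ evolves. A discarded proposal misses all later boxes too. Hence $L$ has the law of the cell containing $x$ in the grid formed by *all* the proposals.

The $q$-th side of that cell extends from $x_{(q)}$ by $(E/\lambda)\wedge x_{(q)}$ to the left and by $(E'/\lambda)\wedge(1-x_{(q)})$ to the right, where $E,E'$ are independent standard exponential variables. The first two claims follow from $\mathbb E(E+E')^2=6$ and $\mathbb E\{(E/\lambda)\wedge u\}=(1-e^{-\lambda u})/\lambda$.

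The number of cells in a partition into boxes is $\int\mathrm dx/\operatorname{Vol}(L(x))$. By Tonelli's theorem, its mean is the same for the Mondrian partition as for the grid, namely $(1+\lambda)^p$. The third claim follows because $\int\nu_X(\mathrm dx)/\nu_X(L(x))$ counts the cells of positive $\nu_X$-measure. □

*Proof of Theorem 1.* By (B4), $\|\rho_L-\rho_x\|_\mu\le C_{\mathsf{SmD}}D^\beta$. Jensen's inequality and Lemma 2 give
$$\mathbb E\,b(x)^2\le C_{\mathsf{SmD}}^2\,\mathbb ED^{2\beta}\le C_{\mathsf{SmD}}^2(6p/\lambda^2)^\beta.$$
Insert this in Proposition 1, and integrate using Lemma 2. The stated $\lambda$ balances $\lambda^p/n$ and $\lambda^{-2\beta}$. □

## Appendix C
## Proof of Theorem 2

*Proof.* Keep the notation of Lemma 2.

**Bias.** The functions $\rho_{L_j}$ are i.i.d., and the gradient bound in (B4′) gives $\|\rho_L-\rho_x\|_\mu\le C_{\mathsf{SmD}}D$. Hence
$$\mathbb E\,b(x)^2\le\|\mathbb E\rho_L-\rho_x\|_\mu^2+C_{\mathsf{SmD}}^2\frac{\mathbb ED^2}M.\tag{10}$$
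Given $L$, draw $U$ from $\nu_X$ conditioned on $L$, so that $\mathbb E\rho_L=\mathbb E\rho_U$. By (B4′),
$$|\rho_U(y)-\rho_x(y)-\nabla\rho_x(y)^\top(U-x)|\le\Lambda(y)D^s,$$
and therefore
$$\|\mathbb E\rho_L-\rho_x\|_\mu\le C_{\mathsf{SmD}}\big(\|\mathbb EU-x\|_2+\mathbb ED^s\big).\tag{11}$$
Because $\int_L(z-\xi)\,\mathrm dz=0$,
$$\|\mathbb E(U\mid L)-\xi\|_2=\frac{\big\|\int_L(z-\xi)\{f(z)-f(\xi)\}\,\mathrm dz\big\|_2}{\int_Lf(z)\,\mathrm dz}\le\frac{C_f}{f_0}D^2.\tag{12}$$
Combining (10)–(12) with $\mathbb ED^s\le(\mathbb ED^2)^{s/2}$ gives
$$\mathbb E\,b(x)^2\le3C_{\mathsf{SmD}}^2\Big\{\frac{\mathbb ED^2}M+\Big(\frac{C_f}{f_0}\mathbb ED^2\Big)^2+(\mathbb ED^2)^s+\|\mathbb E\xi-x\|_2^2\Big\}.$$
By Lemma 2, the first three terms in braces sum to at most $36\Delta$, and
$$\|\mathbb E\xi-x\|_2^2\le\frac1{4\lambda^2}\sum_{q=1}^pe^{-2\lambda[x_{(q)}\wedge(1-x_{(q)})]}.$$
Proposition 1 now gives (1).

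**Integration.** For each $q$,
$$\int_{B_\varepsilon}e^{-2\lambda[x_{(q)}\wedge(1-x_{(q)})]}\,\nu_X(\mathrm dx)\le2f_1\int_\varepsilon^\infty e^{-2\lambda u}\,\mathrm du=\frac{f_1e^{-2\lambda\varepsilon}}\lambda.$$
Integrate (1) over $B_\varepsilon$, apply the last claim of Lemma 2, and divide by $\nu_X(B_\varepsilon)\ge f_0(1-2\varepsilon)^p$. This proves (2).

For $\lambda\ge1$, the right side of (2) is
$$O\Big(\frac{\lambda^p}n+\frac1{\lambda^2M}+\frac1{\lambda^{2s}}+\frac{e^{-2\lambda\varepsilon}}{\lambda^3}\Big).$$
If $\varepsilon>0$ or $2s\le3$, then $M\gtrsim\lambda^{2\beta}$ makes this $O(\lambda^p/n+\lambda^{-2s})$. Otherwise, $M\gtrsim\lambda$ makes it $O(\lambda^p/n+\lambda^{-3})$. The stated choices of $\lambda$ give the two rates. □
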